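# Low-Order Marginals Certify Independence in Graphical Models of Bounded Order, with an Application to Community Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Community Bayes needs groups of features that are nearly independent within each class, but only a few groups can be tested at a time. We show that such local tests suffice for distributions close to a graphical model with interactions of order at most $k$. For any distribution, the squared Hellinger distance to a product law is at most $C_k$ times the sum of two terms: the total squared Hellinger discrepancy of the marginals of order at most $2k$, and the squared distance to the nearest model of order $k$. The constant does not depend on the dimension, the state spaces or the strength of the interactions. The inequality is false with $2k-1$ in place of $2k$. For $k=2$, bivariate marginals suffice at the price of a polynomial factor in the dimension, and some such factor is necessary. As a consequence, when the features form small independent communities that are close to pairwise models, agglomerative testing finds a nearly valid partition with no Gaussian or minimum-signal assumption.

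## 1 Introduction

Consider predicting a label $Y\in\{1,\dots,K\}$ from features $X=(X_1,\dots,X_p)$. Naive Bayes treats the features as independent within each class. The *community Bayes* model of Le and Hastie [15] asks only that groups of features be independent. One fits a classifier to each group and adds the log posteriors, with a correction for the prior. This applies to data of any type, provided that the groups can be found.

Le and Hastie find them by clustering rank correlations, building on the Gaussian analysis of Tan et al. [17]. They prove consistency when each class is nonparanormal, the number of communities is known, and every two features in a community are detectably correlated. Devijver and Gallopin [9] give an oracle inequality for selecting the blocks of a Gaussian model. Outside these families a more basic question comes first. If every small set of variables is nearly independent, must the whole vector be nearly independent?

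In general the answer is no, as random bits with even parity show. A natural assumption is that the log density has interactions of order at most $k$. The exact statement is then classical: such a law is determined by its marginals of order $k$, so exact $k$-wise independence implies independence [6]. Data never establish exact independence, however, and the available approximate statements need more.

Daskalakis et al. [7] and Ding et al. [10] bound the symmetrized Kullback–Leibler divergence by discrepancies of clique marginals, with constants that grow with the potentials. The Hellinger subadditivity theorem of Daskalakis and Pan [8] has no such constant. It concerns Bayesian networks, so for an undirected graph it needs marginals as large as the treewidth. Alon et al. [2] and O'Donnell and Zhao [16] correct nearly uniform marginals on the Boolean cube. The extension to general finite distributions by Chan et al. [5] has constants that depend on the alphabet size. Hsieh et al. [12] pass from a small low-degree likelihood ratio to a small total variation distance, for permutation-invariant binary laws after noise is added.

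These restrictions matter for community Bayes. Its variables are whole groups of features, so their state spaces are large or continuous. They have many rare values, and their interactions need not be bounded.

In this paper we prove an inequality whose constant depends on $k$ alone. It holds on arbitrary measurable spaces and allows hard constraints. It also holds for misspecified models, at a cost proportional to the squared distance from the model. It uses marginals of order $2k$, and this order is optimal. For pairwise models we prove a second inequality that uses only pairs, and we apply it to community estimation.

The proof discards a small part of the distribution, and then builds a nearly constant density with exactly the same marginals of order $k$ as the remainder. It uses global hypercontractivity, due to Keevash et al. [13], in a form that we reprove. The pruning of rare patterns is in the spirit of Dinur et al. [11]. The correction of marginals resembles the construction of fractional clique decompositions in dense hypergraphs [3].

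Section 2 states the inequalities, and Section 3 applies them to community Bayes. Section 4 gives the examples that prove sharpness, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Local and Global Independence

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$ be a product of measurable spaces. Write $\mathcal M_k$ for the set of probability laws that have a density
$$\prod_{|S|\le k}\psi_S(x_S)$$
with respect to some product of $\sigma$-finite measures. The factors $\psi_S$ are arbitrary measurable functions with values in $[0,\infty)$. Thus $\mathcal M_1$ is the naive Bayes model. The class $\mathcal M_2$ contains all nonsingular Gaussian and nonparanormal laws, and all Ising, Potts and hard-core models on any graph.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$, and let $H^2(P,\mathcal M_k)$ be its infimum over $Q\in\mathcal M_k$. Write $P_U$ for the marginal of $P$ on $U$. We measure local discrepancy in two ways:
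$$D_m(P,Q)=\sum_{1\le|U|\le m}H^2(P_U,Q_U),\qquad \chi_m^2(P,Q)=\sup_g\,(E_Pg-E_Qg)^2 .$$
The supremum is over sums $g$ of bounded functions of at most $m$ variables each, with $\operatorname{Var}_Qg\le1$. The second quantity is the squared norm of the centered low coordinate degree likelihood ratio [14].

**Theorem 1.** *For every $k\ge1$ there is a constant $C_k=e^{O(k^2)}$ such that, for every $p$, every law $P$ on $\mathcal X$ and every product law $Q$,*
$$H^2(P,Q)\le C_k\Big[\min\{D_{2k}(P,Q),\,\chi^2_{2k}(P,Q)\}+H^2(P,\mathcal M_k)\Big].\tag{1}$$

*Proof.* See Appendix A.2. ∎

We note three consequences.

1. If $P\in\mathcal M_k$ and $H^2(P,\bigotimes_iP_i)\ge\varepsilon$, then some set of at most $2k$ variables is at squared distance at least $\varepsilon/(C_kp^{2k})$ from independence. This holds at every temperature.
2. For fixed $k$ and $P\in\mathcal M_k$, a vanishing $\chi^2_{2k}(P,Q)$ forces the total variation distance to vanish. No symmetry or added noise is needed.
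3. If $P$ is any $2k$-wise independent law, then
$$H^2(P,\mathcal M_k)\le H^2\Big(P,\bigotimes_iP_i\Big)\le C_kH^2(P,\mathcal M_k).$$
So no model of order $k$ approximates $P$ more than a constant factor better than naive Bayes does.

### 2.1 Pairs suffice for pairwise models

For $k=2$, Theorem 1 inspects four variables at a time. Two are enough if a polynomial loss is accepted.

**Theorem 2.** *There is an absolute constant $C$ such that every law $P$ on $\mathcal X$ satisfies*
$$H^2\Big(P,\bigotimes_iP_i\Big)\le Cp^4\Big[\sum_{i<j}H^2(P_{ij},P_i\otimes P_j)+H^2(P,\mathcal M_2)\Big].\tag{2}$$

*Proof.* See Appendix A.3. ∎

The order in (1) cannot be lowered, and the factor in (2) cannot be made constant.

**Theorem 3.** *(a) For every $k\ge1$ and $\varepsilon>0$ there is a law $P$ on a finite product space with the following properties. Its marginals of order at most $2k-1$ equal those of the uniform law $Q$, while $H^2(P,\mathcal M_k)\le\varepsilon$ and $H^2(P,Q)\ge2-\varepsilon$.*

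*(b) For every $p\ge3$ there is an Ising model $P$ on $\{0,1\}^p$ with*
$$H^2\Big(P,\bigotimes_iP_i\Big)\ge\frac{p-2}{9}\sum_{i<j}H^2(P_{ij},P_i\otimes P_j)>0 .$$

*Proof.* See Sections 4.1 and 4.2. ∎

## 3 Community Bayes

### 3.1 Main idea

Let class $y$ have prior $\pi_y>0$ and law $P^y$. Given a partition $\mathcal C$ of the features, the population community Bayes rule maximizes
$$\pi_y^{1-|\mathcal C|}\prod_{B\in\mathcal C}\Pr(Y=y\mid X_B).$$
This is the Bayes rule for the class laws $Q^y=\bigotimes_{B\in\mathcal C}P_B^y$. Let $\mathcal E(\mathcal C)$ be its misclassification rate minus the Bayes rate. This measures the cost of the partition. The error of fitting a classifier within each group is a separate matter.

Replacing each $P^y$ by $Q^y$ changes the error of any rule by at most the total variation distance between the two joint laws of $(X,Y)$. That distance is at most their Hellinger distance, so
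$$\mathcal E(\mathcal C)^2\le4\sum_y\pi_yH^2(P^y,Q^y).\tag{3}$$

The constants in Section 2 do not depend on the state spaces. We may therefore treat each group as a single variable. A model of order $k$ in the features is also a model of order $k$ in the groups, and Theorem 1 gives the following.

**Corollary 1.** *For any joint law of $(X,Y)$, any partition $\mathcal C$ and any $k$,*
$$\mathcal E(\mathcal C)^2\le4C_k\sum_y\pi_y\Bigg[\sum_{\mathcal U\subseteq\mathcal C,\ 2\le|\mathcal U|\le2k}H^2\Big(P^y_{\cup\mathcal U},\bigotimes_{B\in\mathcal U}P^y_B\Big)+H^2(P^y,\mathcal M_k)\Bigg].$$

### 3.2 Community estimation

Suppose now that the features split into unknown communities $V_1,V_2,\dots$ that are independent within each class. For a set $S$ of features, let $\hat P^{y,S}$ be an estimate of $P_S^y$. We require, for a known nondecreasing function $\varepsilon$, that
$$H^2(\hat P^{y,S},P^y_S)\le\varepsilon(|S|)\quad\text{for all $y$ and all $S$ meeting at most two communities.}\tag{4}$$

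**Algorithm 1 (agglomerative community estimation).**

1. Put each feature in its own group.
2. For two groups $B,B'$ with union $S$, compute
$$T(B,B')=\max_yH^2\big(\hat P^{y,S},\ \hat P^{y,S}_B\otimes\hat P^{y,S}_{B'}\big).$$
3. While some pair has $T(B,B')>9\varepsilon(|B\cup B'|)$, merge one such pair and compute the statistics involving the new group.
4. Return the final partition $\hat{\mathcal C}$.

**Theorem 4.** *Algorithm 1 computes at most $p^2$ statistics. Under (4), each group of $\hat{\mathcal C}$ lies inside a community, and for an absolute constant $C$,*
$$\mathcal E(\hat{\mathcal C})^2\le C\sum_l\Big[|V_l|^6\,\varepsilon(|V_l|)+|V_l|^4\max_yH^2(P^y_{V_l},\mathcal M_2)\Big].\tag{5}$$
*Suppose that each feature takes at most $q\ge2$ values and that we have $n$ independent observations from each class. Then (4) holds with probability at least $1-\alpha$ in either of the following cases.*

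*(a) The estimates are the empirical laws, and*
$$\varepsilon(s)=\frac2n\big[q^s+s\log(2p)+\log(K/\alpha)\big].$$

*(b) Every $P^y_{V_l}$ lies in $\mathcal M_2$, a bound $d\ge\max_l|V_l|$ is known, the estimates are those of Appendix A.4, and*
$$\varepsilon\equiv\frac Cn\big[d^2q^2\log(nq^d)+d\log p+\log(K/\alpha)\big].$$

*Proof.* See Appendix A.4. ∎

The theorem needs no upper or lower bound on the interactions, and the number of communities is unknown. Without a signal condition exact recovery is impossible. The algorithm may split a community, and (5) bounds the resulting loss. In case (b), a sample size polynomial in $d$ and $q$ and logarithmic in $p$ makes each community's term small. The estimates in that case use a search whose cost is exponential in a polynomial of $d$ and $q$, but each involves at most $2d$ features.

## 4 Examples

### 4.1 The order $2k$ is optimal

Take $s$ disjoint groups of $k$ variables with values in $\mathbb Z_M$, $M\ge2$, and let $Q$ be uniform. Let $P^0$ be uniform on the configurations in which every group sums to zero. Let $P^1$ be uniform on those in which no group does. Put
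$$P=\tfrac1MP^0+\big(1-\tfrac1M\big)P^1 .$$
Since $P^1\in\mathcal M_k$, we have $H^2(P,\mathcal M_k)\le2/M$.

A set of at most $2k-1$ variables contains at most one complete group. Under both $P^0$ and $P^1$, the groups are independent and every incomplete group is uniform. A complete group is uniform under the mixture. Hence all marginals of order at most $2k-1$ are uniform.

The support of $P$ has $Q$-probability $M^{-s}+(1-1/M)^s$. So $H^2(P,Q)\to2$ as $s\to\infty$. Taking $M\ge2/\varepsilon$ and then $s$ large proves Theorem 3(a).

### 4.2 Pairs lose a factor of the dimension

Let $m=p-1$, and take bits $x_0,x_1,\dots,x_m$. For small $t>0$, let $P$ put mass $t^2$ on the all-ones vector, mass $t-t^2$ on each unit vector $e_1,\dots,e_m$, and the rest on zero.

The bits $x_1,\dots,x_m$ are pairwise independent, and $H^2(P_{0j},P_0\otimes P_j)\le4t^2$. The pairwise distances therefore sum to a positive number that is at most $4mt^2$. Put $s=x_1+\dots+x_m$. The event $\{x_0=0,\ s=2\}$ is impossible under $P$, so
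$$H^2\Big(P,\bigotimes_iP_i\Big)\ge(1-t^2)\binom m2t^2(1-t)^{m-2}.$$
For small $t$, the ratio of the two quantities exceeds $(m-1)/9$.

The quadratic $(s-mx_0)(s-mx_0-1)$ is nonnegative on the cube and vanishes exactly on the support of $P$. Thus, for suitable $a$ and $b$, the Ising models with weights
$$\exp\{as+bx_0-\lambda(s-mx_0)(s-mx_0-1)\}$$
converge to $P$ as $\lambda\to\infty$. Theorem 3(b) follows by continuity.

### 4.3 Why groups are tested

Let $Y$ be a uniform sign, and let $X_1,X_3,Z$ be standard normal, all independent. Put $X_2=X_1+tYX_3+t^2Z$. Within each class, $X_3$ has correlation at most $t$ in absolute value with each other feature. For small $t$, thresholding the correlations at a fixed level gives the groups $\{1,2\}$ and $\{3\}$.

Each of these groups has the same law in both classes, so community Bayes has error $1/2$. Yet the sign of $(X_2-X_1)X_3$ predicts $Y$ with error tending to zero as $t\to0$. A test of $X_3$ against the merged group detects this dependence.

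## 5 Conclusions

For distributions near a graphical model of order $k$, the marginals of order $2k$ control the distance from independence, uniformly in the dimension, the state spaces and the potentials. This justifies local testing for community Bayes well beyond the nonparanormal family.

Two questions remain open. The best exponent of $p$ in Theorem 2 lies between $1$ and $4$. Also, the example for Theorem 3(a) is slightly misspecified. For laws exactly in $\mathcal M_k$ an order below $2k$ may suffice, although Theorem 3(b) rules out a dimension-free bound by $D_2$ when $k=2$.

## A Proofs

Throughout A.1 and A.2, $C$ denotes a constant of size $e^{O(k)}$ that may change from line to line. It never depends on the parameter $\gamma$ introduced below.

### A.1 Preliminaries

**Reduction to finite spaces.** Fix $P^*\in\mathcal M_k$. It suffices to prove (1) and (2) with $H^2(P,P^*)$ as the last term.

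We may take the dominating measure of $P^*$ to be a product of probability measures. Truncate the factors, approximate each in $L^1$ by a function constant on the cells of a finite rectangular grid, and normalize. This changes $P^*$ by arbitrarily little in total variation. Now refine the grid until it captures $H^2(P,Q)$ to any desired accuracy, which is possible because rectangles generate the product $\sigma$-field. Passing to the grid preserves product laws and the factorization of $P^*$. It increases no term on the right of (1) or (2). So we may assume that each $\mathcal X_i$ is finite.

We may also assume $Q>0$. For the bound by $D_{2k}$, this follows by continuity in $Q$. For the bound by $\chi^2_{2k}$, a value with $Q_i(x_i)=0<P_i(x_i)$ makes that quantity infinite. Values that are null under both laws can be deleted, and restricting $P^*$ does not increase its distance from $P$. Deletion also handles Theorem 2. Finally, by continuity, we take the factors of $P^*$ to be positive. We never need $P^*$ to have total mass one.

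From now on, expectations and norms are taken under $Q$. Put
$$L=P/Q,\qquad r=P^*/Q=e^F,\qquad \eta=E(\sqrt L-\sqrt r)^2,\qquad A=\{L\le4r\}.$$
Here $F$ is a sum of functions of at most $k$ variables. On $A^c$ we have $\sqrt L-\sqrt r>\sqrt L/2$, so $P(A^c)\le4\eta$.

**Notation.** A *pattern* $x_T$ is an assignment of values to the coordinates in $T$. The empty pattern is allowed. We write $g^{x_T}$ for the function of the other coordinates obtained by fixing $x_T$.

Every function has an orthogonal Hoeffding decomposition $g=\sum_Sg_S$. The component $g_S$ depends only on $x_S$ and has mean zero in each of its arguments. The *degree* of $g$ is the largest $|S|$ with $g_S\ne0$. Put $\Pi_jg=\sum_{|S|\le j}g_S$. Then $E[g\mid x_T]=\sum_{S\subseteq T}g_S$, so knowing $\Pi_jg$ is equivalent to knowing $E[g\mid x_T]$ for all $|T|\le j$. Define
$$\sigma_T(g;x_T)^2=\sum_{S\supseteq T}E[g_S^2\mid x_T],\qquad\sigma(g)=\max_{T,x_T}\sigma_T(g;x_T),$$
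$$\|e\|_*=\max_{|T|\le k,\ x_T}\big\|\Pi_{k-|T|}\,e^{x_T}\big\|_2 .$$
Both $\|g\|_2$ and $\max_S\|g_S\|_\infty$ are at most $\sigma(g)$. Dropping components of $g$ does not increase $\sigma(g)$. Each function $\Pi_{k-|T|}e^{x_T}$ depends on $e$ only through $\Pi_ke$.

The first lemma is a form of global hypercontractivity [13].

**Lemma 1.** *(a) If $h=\Pi_ke$ and $|T|\le k$, then $\sigma(h^{x_T})\le4^k\|e\|_*$.*

*(b) If $g$ has degree at most $k$, then*
$$\|g^2\|_2\le C\sigma(g)\|g\|_2,\qquad\max_U\|(g^2)_U\|_\infty\le C\sigma(g)^2 .$$

*Proof.* (a) Let $E_R$ integrate out the coordinates in $R$. Then
$$\sum_{S\supseteq T}h_S=\sum_{R\subseteq T}(-1)^{|R|}E_Rh .$$
After fixing $x_T$, the left side has degree at most $k-|T|$ and norm $\sigma_T(h;x_T)$. Applying $\Pi_{k-|T|}$ to both sides gives $\sigma(h)\le2^k\|e\|_*$. Next,
$$(h^{x_T})_V=\sum_{R\subseteq T}h_{R\cup V}(x_R,\cdot).$$
Minkowski's inequality gives $\sigma(h^{x_T})\le2^k\sigma(h)$.

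(b) The component $(g_Sg_{S'})_U$ vanishes unless $S\triangle S'\subseteq U\subseteq S\cup S'$. So only $|U|\le2k$ matters, and $(g^2)_U$ is a sum over the at most $9^k$ splittings $U=I\sqcup I'\sqcup R$ of the $U$-component of
$$\Psi_{I,I',R}=\sum_{J\cap U=\emptyset}E[g_{I\cup R\cup J}\,g_{I'\cup R\cup J}\mid x_U].$$
By Cauchy–Schwarz, $|\Psi_{I,I',R}|\le\sigma_{I\cup R}\,\sigma_{I'\cup R}$, where $\sigma_T=\sigma_T(g;x_T)$. Taking the $U$-component multiplies the supremum norm by at most $4^k$. This gives the second claim.

Taking a component does not increase the $L^2$ norm. Also $\sigma_{I\cup R}$ and $\sigma_{I'\cup R}$ are independent given $x_R$. Therefore, summing over disjoint triples,
$$\|g^2\|_2^2\le9^k\sum_{I,I',R}E\big[\sigma_{I\cup R}^2\,E(\sigma_{I'\cup R}^2\mid x_R)\big].$$
The first claim follows from
$$\sum_{I'}E(\sigma^2_{I'\cup R}\mid x_R)\le2^k\sigma(g)^2,\qquad \sum_{I,R}E\sigma_{I\cup R}^2\le3^k\|g\|_2^2 .\qquad∎$$

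We will use part (a) as follows. Let $x_T$ attain $\|e\|_*$, and put $g=\Pi_{k-|T|}e^{x_T}$. Then
$$E[eg\mid x_T]=\|e\|_*^2,\qquad\|g\|_2=\|e\|_*,\qquad\sigma(g)\le4^k\|e\|_* .\tag{6}$$

Now let $\mathcal F$ be a family of *forbidden* patterns of sizes between $1$ and $k$. A pattern is *good* if none of its restrictions, including itself, is forbidden. For a full configuration $x$, let $N(x)$ be the number of its forbidden restrictions. Put
$$G=\{N=0\},\qquad\beta=EN=\sum_{x_S\in\mathcal F}Q(x_S).$$

**Lemma 2 (correction of marginals).** *There is $\gamma_0=e^{-O(k)}$ with the following property. Suppose that, for every pattern $x_T$ with $|T|\le k$,*

- *$Q(G^c\mid x_T)\le\gamma_0$ if $x_T$ is good;*
- *$E[e\mid x_T]=0$ if $x_T$ is not good.*

*Then there is a function $u$ vanishing outside $G$ with*
$$\Pi_ku=\Pi_ke,\qquad\|u\|_\infty\le C\|e\|_*,\qquad\|u\|_2\le C\big(\|\Pi_ke\|_2+\sqrt\beta\,\|e\|_*\big).$$

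*Proof.* Let $h=\Pi_ke$ and $M=\|e\|_*$. If $M=0$, take $u=0$. Otherwise, for a constant $\lambda$ to be chosen, put
$$u^{(1)}=h\,1_G\,1_{\{|h|\le\lambda M\}},\qquad e^{(1)}=h-u^{(1)} .$$
The function $e^{(1)}$ again satisfies the second hypothesis. If $x_T$ is not good, neither is any extension of it, so $\Pi_{k-|T|}(e^{(1)})^{x_T}=0$.

Pointwise, $|e^{(1)}|\le|h|1_{G^c}+h^2/(\lambda M)$. Lemma 1 gives $\|h^{x_T}\|_4\le CM$. So for good $x_T$, Hölder's inequality yields
$$\|(e^{(1)})^{x_T}\|_2\le CM\big(\gamma_0^{1/4}+\lambda^{-1}\big).$$
Lemma 1 also gives
$$\|h1_{G^c}\|_2^2\le\sum_{x_S\in\mathcal F}Q(x_S)\|h^{x_S}\|_2^2\le C\beta M^2,\qquad \|h^2\|_2\le CM\|h\|_2 .$$
Choosing $\lambda$ large and $\gamma_0$ small, we obtain
$$\|e^{(1)}\|_*\le M/2,\qquad\|\Pi_ke^{(1)}\|_2\le\tfrac12\|\Pi_ke\|_2+C\sqrt\beta\,M .$$

Repeat the construction on $e^{(1)}$, and so on, and put $u=\sum_ju^{(j)}$. With $e^{(0)}=e$, we have $\|u^{(j+1)}\|_\infty\le2^{-j}\lambda M$ and $\|u^{(j+1)}\|_2\le\|\Pi_ke^{(j)}\|_2$. Summing the recursion gives both norm bounds. Finally,
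$$\Pi_k\big(e-u^{(1)}-\dots-u^{(j)}\big)=\Pi_ke^{(j)}\to0 .\qquad∎$$

The next lemma is the only place where the form of $P^*$ is used.

**Lemma 3 (entropy comparison).** *If $0\le f\le L1_A$, $w\ge0$ and $\Pi_kf=\Pi_kw$, then*
$$H^2(P,Q)\le C\big[\eta+E(L-f)+E(w-1)^2\big].$$

*Proof.* Let $\mathrm{KL}(f,g)=E[f\log(f/g)-f+g]\ge0$. Since $F$ has degree at most $k$, we have $E[fF]=E[wF]$. Hence
$$\mathrm{KL}(f,1)-\mathrm{KL}(f,r)=\mathrm{KL}(w,1)-\mathrm{KL}(w,r)\le\mathrm{KL}(w,1).$$
For $t\ge0$,
$$(\sqrt t-1)^2\le t\log t-t+1\le(t-1)^2,$$
and $(t-1)^2\le9(\sqrt t-1)^2$ when $t\le4$. As $f\le4r$, it follows that
$$E(\sqrt f-1)^2\le9E(\sqrt f-\sqrt r)^2+E(w-1)^2 .$$
Now use $(\sqrt L-\sqrt f)^2\le L-f$ and the triangle inequality. ∎

Finally, let $\varphi(t)=\min(t^2,|t|)$. We use the elementary bounds
$$|t|\le\sqrt{\varphi(t)}+\varphi(t),\qquad|t|\le1+\varphi(t),\qquad\varphi\Big(\sum_{j=1}^mt_j\Big)\le m^2\sum_{j=1}^m\varphi(t_j),$$
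and $\varphi(t-1)\le6(\sqrt t-1)^2$ for $t\ge0$.

### A.2 Proof of Theorem 1

Let $L_U$ be the Hoeffding components of $L$. Put $\omega^U=\varphi(L_U)$ for $1\le|U|\le2k$, and $\omega^U=0$ otherwise. Let
$$\omega=\sum_U\omega^U,\qquad\delta=E\omega+P(A^c).$$
We have $E\omega\le\sum_{1\le|U|\le2k}\|L_U\|_2^2=\chi^2_{2k}(P,Q)$. For $U\ne\emptyset$,
$$L_U=\sum_{T\subseteq U}(-1)^{|U\setminus T|}(P_T/Q_T-1).$$
The bounds on $\varphi$ and the data processing inequality therefore give $E\omega^U\le CH^2(P_U,Q_U)$.

So it suffices to show that $H^2(P,Q)\le e^{O(k^2)}(\delta+\eta)$. Let $\gamma\in(0,4^{-k}]$ be a constant, to be fixed in Step 4. Since $H^2\le2$, we may assume that $\delta\le\gamma^{k+1}/C$ for a sufficiently large $C$.

**Step 1: second moments under $P$.** For every $x$ and every $|V|\le2k$,
$$E[L\mid x_V]=\sum_{U\subseteq V}L_U\le4^k+\omega(x).\tag{7}$$
Fix $x_T$ with $|T|\le k$, and put $W=E[\omega\mid x_T]$. Let $g$ be a function of the other coordinates, of degree at most $2k-|T|$. By orthogonality,
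$$E[(L-1)g\mid x_T]=\sum_{1\le|U|\le2k}E[L_U\,g_{U\setminus T}\mid x_T].$$
Each component of $g$ appears at most $2^k$ times. Using $|L_U|\le\sqrt{\omega^U}+\omega^U$ and Cauchy–Schwarz,
$$|E[(L-1)g\mid x_T]|\le2^{k/2}\sqrt W\,\|g\|_2+W\max_V\|g_V\|_\infty .\tag{8}$$

Now let $g$ have degree at most $k-|T|$. Apply (8) to $g^2$ and use Lemma 1(b). This gives
$$E[Lg^2\mid x_T]\le C\big(\|g\|_2+\sqrt W\sigma(g)\big)^2 .$$
By Cauchy–Schwarz, every function $v$ with $0\le v\le L$ satisfies
$$|E[vg\mid x_T]|\le C\sqrt{E[v\mid x_T]}\,\big(\|g\|_2+\sqrt W\sigma(g)\big).\tag{9}$$

**Step 2: the mass that the model misses.** Put
$$G_0=\{x:\ E[\omega\mid x_T]\le1\text{ for all }|T|\le k\},\qquad v=L1_{G_0\setminus A}.$$
Suppose that $\|v\|_*>0$, and let $x_T$ attain it. Then $v^{x_T}\ne0$, so $W\le1$. Averaging (7) gives $E[v\mid x_T]\le4^k+1$. By (6) and (9), $\|v\|_*^2\le C\|v\|_*$. Hence $\|v\|_*\le C$ in all cases.

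Next take $T=\emptyset$ and $g=\Pi_kv$. Lemma 1(a) gives $\sigma(g)\le C$, and $Ev\le\delta$. So (9) gives $\|g\|_2^2\le C\sqrt\delta(\|g\|_2+\sqrt\delta)$, and thus
$$\|\Pi_kv\|_2^2\le C\delta.\tag{10}$$

**Step 3: pruning.** For $|S|\le k$, define
$$a_S(x_S)=\sum_{U\supseteq S}E\big[\omega^U+v_U^2\,1_{\{|U|\le k\}}\ \big|\ x_S\big].$$
Call $x_S$ *heavy* if $a_S(x_S)>\gamma^{k+1-|S|}$. By (10), $a_\emptyset\le C\delta$, so the empty pattern is not heavy. Let $\mathcal F$ consist of the heavy patterns with no heavy proper restriction. A pattern is then good exactly when it has no heavy restriction.

A set of size at most $2k$ has at most $4^k$ subsets. Therefore $\sum_{S\supseteq R}E[a_S\mid x_R]\le4^ka_R(x_R)$. For $|R|<k$, Markov's inequality gives
$$\sum_{S\supsetneq R,\ |S|\le k}Q(X_S\text{ is heavy}\mid x_R)\le4^k\gamma^{|R|-k}a_R(x_R).\tag{11}$$
If $x_R$ is not heavy, the right side is at most $4^k\gamma$. Taking $R=\emptyset$ gives
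$$\beta\le C\gamma^{-k}\delta .$$

Let $x_V$ be any pattern with $|V|\le3k$. We bound $E[N\mid x_V]$ by grouping the sets $S$ according to $R=S\cap V$. The sets $S\subseteq V$ contribute at most $8^k$, and nothing if $x_V$ is good. If $S\not\subseteq V$ and $X_S\in\mathcal F$, then $x_R$ is not heavy, by minimality. So by (11) these sets contribute at most $8^k4^k\gamma$. Thus
$$E[N\mid x_V]\le C\ \text{ always},\qquad E[N\mid x_V]\le C\gamma\ \text{ if $x_V$ is good}.\tag{12}$$

If $x_T$ is good and $|T|\le k$, then
$$E[\omega\mid x_T]\le\sum_{R\subseteq T}a_R(x_R)\le2^k\gamma,\qquad E[v\mid x_T]=\sum_{R\subseteq T}v_R(x_R)\le2^k\sqrt\gamma .\tag{13}$$
In particular, $G\subseteq G_0$.

To control $N$ under $P$, condition the term of $N$ indexed by $S$ on $X_{S\cup T}$, and use (7). For $|T|\le k$ this gives
$$E[LN\mid x_T]\le E[(4^k+\omega)N\mid x_T]\le C\,E[N+\omega\mid x_T].\tag{14}$$
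For the second inequality, condition $\omega^UN$ on $X_{U\cup T}$ and use the first bound in (12).

**Step 4: correction.** Put $f=L1_{A\cap G}$ and $b=L-f$. Since $G\subseteq G_0$, we have $0\le b\le v+LN$. Define
$$\tau(x_T)=E[\omega+b+N\mid x_T].$$
By (12)–(14), $\tau(x_T)\le C\sqrt\gamma$ for every good $x_T$ with $|T|\le k$. For the empty pattern we also have $\tau(\emptyset)\le C\gamma^{-k}\delta$.

The function
$$e=f-1_G=(L-1)-b+1_{G^c}$$
vanishes outside $G$. Apply (8), (9) and Cauchy–Schwarz to its three terms, respectively. For $g$ of degree at most $k-|T|$ in the coordinates outside $T$, we get
$$|E[eg\mid x_T]|\le C\sqrt{\tau(x_T)}\,\Big(\|g\|_2+\sqrt{\tau(x_T)}\,\sigma(g)\Big).\tag{15}$$
If $\|e\|_*>0$, it is attained at a good pattern. So (6) and (15) give
$$\|e\|_*\le C\gamma^{1/4}.$$
Now take $T=\emptyset$ and $g=\Pi_ke$ in (15). As $\sigma(g)\le C$, this gives $\|\Pi_ke\|_2^2\le C\gamma^{-k}\delta$.

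Fix $\gamma=e^{-O(k)}$ so small that, by (12), Lemma 2 applies and yields $\|u\|_\infty\le1$. Then $w=1_G+u$ is nonnegative and $\Pi_kw=\Pi_kf$. Moreover,
$$E(L-f)+E(w-1)^2\le Eb+\beta+\|u\|_2^2\le C\gamma^{-k}\delta .$$
Lemma 3 completes the proof. ∎

### A.3 Proof of Theorem 2

Here $k=2$, $p\ge2$ and $Q=\bigotimes_iP_i$, so $E[L\mid x_i,x_j]=1+L_{ij}$. Put
$$\omega^{ij}=\varphi(L_{ij}),\qquad\delta=\sum_{i<j}E\omega^{ij}+P(A^c).$$
It suffices to bound $H^2(P,Q)$ by a constant multiple of $\eta+p^4\delta$. Let $\gamma$ be a small absolute constant, fixed at the end. As before, $C$ does not depend on $\gamma$. We may assume that $p^4\delta\le\gamma^2$.

**Step 1: pruning values.** Let $A_1=A\cap\{L_{ij}\le1\text{ for all }i<j\}$. Since $1+L_{ij}\le2\omega^{ij}$ when $L_{ij}>1$, we have $P(A_1^c)\le2\delta$. Forbid a value $x_i$ if
$$\sum_{j\ne i}E[\omega^{ij}\mid x_i]+P(A_1^c\mid x_i)>\gamma/p,$$
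and call it *allowed* otherwise. By Markov's inequality, the probabilities of the forbidden values of all coordinates sum to
$$\beta_1\le4p^2\delta/\gamma\le4\gamma/p^2 .$$

Let $f$ equal $L$ at the points of $A_1$ with no forbidden value, and zero elsewhere. Put $b=L-f$. Then $Eb\le2\delta+\beta_1$. For allowed $x_i$, the bound $1+L_{ij}\le2+\omega^{ij}$ gives
$$E[b\mid x_i]\le P(A_1^c\mid x_i)+2\beta_1+\sum_{j\ne i}E[\omega^{ij}\mid x_i]\le9\gamma/p .$$

Let $m^{ij}=E[f\mid x_i,x_j]=1+L_{ij}-E[b\mid x_i,x_j]$. This lies in $[0,2]$ by the definition of $A_1$. Therefore
$$(m^{ij}-1)^2=\varphi(m^{ij}-1)\le4\omega^{ij}+4E[b\mid x_i,x_j].$$
It follows that
$$\sum_{j\ne i}E[(m^{ij}-1)^2\mid x_i]\le C\gamma\quad\text{for allowed }x_i,\tag{16}$$
$$\delta_1:=\sum_{i<j}E(m^{ij}-1)^2\le Cp^4\delta/\gamma\le C\gamma .\tag{17}$$

**Step 2: exceptional pairs.** Also forbid each pair of allowed values with $|m^{ij}-1|>\gamma^{1/4}$. We do not change $f$. The forbidden values and pairs together define $\mathcal F$, $N$, $G$ and $\beta$. We have
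$$\beta\le\beta_1+\delta_1/\sqrt\gamma\le C\sqrt\gamma .$$
Let $x_T$ be any pattern of at most two allowed values. By (16) and Markov's inequality, the expected number of forbidden $X_S$ with $S\not\subseteq T$, given $x_T$, is at most $C\sqrt\gamma$. Hence $Q(G^c\mid x_T)\le C\sqrt\gamma$ for good $x_T$. For small $\gamma$, we also get $Q(N=1\mid x_i,x_j)\ge1/2$ for every forbidden pair.

If the only forbidden restriction of $x$ is a pair $(x_i,x_j)$, define
$$z(x)=\frac{m^{ij}(x_i,x_j)}{Q(N=1\mid x_i,x_j)} .$$
Put $z(x)=0$ otherwise. Then $0\le z\le4\cdot1_{G^c}$, and $E[z\mid x_i,x_j]=m^{ij}$ on forbidden pairs. The functions $f$, $z$ and $1_G$ all vanish at points with a forbidden value. So
$$e=f-z-1_G$$
satisfies the second hypothesis of Lemma 2.

**Step 3: correction.** Write $e=(f-1)+(1_{G^c}-z)$, and let $x_T$ be good. The second term is bounded in absolute value by $3\cdot1_{G^c}$. Its restriction to $x_T$ therefore has $L^2$ norm at most $C\gamma^{1/4}$. For the first term,
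$$\big\|\Pi_{2-|T|}(f-1)^{x_T}\big\|_2^2\le\begin{cases}\sqrt\gamma,&|T|=2,\\ C\gamma,&|T|=1,\\ \delta_1,&|T|=0.\end{cases}$$
The first case is the definition of a good pair. The other two follow from (16) and (17), since each Hoeffding component in question is counted at least once in those sums. Thus
$$\|e\|_*\le C\gamma^{1/4},\qquad\|\Pi_2e\|_2^2\le C(\delta_1+\beta).$$

Fix $\gamma$ so small that Lemma 2 applies and yields $\|u\|_\infty\le1$. Then $w=1_G+u+z$ is nonnegative and $\Pi_2w=\Pi_2f$. Moreover,
$$E(L-f)+E(w-1)^2\le Eb+\|u\|_2^2+9\beta\le C\gamma^{-3/2}p^4\delta .$$
Lemma 3 completes the proof. ∎

### A.4 Proof of Theorem 4

The algorithm starts with $\binom p2$ statistics, and the merges require at most $\binom{p-1}2$ more.

Suppose that $B$ and $B'$ each lie inside a community, and put $S=B\cup B'$. By (4), data processing and the triangle inequality,
$$\Big|\sqrt{T(B,B')}-\max_yH(P_S^y,P_B^y\otimes P_{B'}^y)\Big|\le3\sqrt{\varepsilon(|S|)} .$$
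By induction, groups from different communities are never merged. At termination, any two groups inside $V_l$ satisfy
$$H^2(P^y_S,P_B^y\otimes P_{B'}^y)\le36\,\varepsilon(|V_l|)\quad\text{for all }y.$$
Apply Theorem 2 to $P^y_{V_l}$, taking its at most $|V_l|$ groups as the variables. Squared Hellinger distance is subadditive over products, so we may sum over $l$. Together with (3), this gives (5).

(a) Let $\hat P$ be the empirical law of $n$ observations from a law $P$ on $m$ points. Agrawal [1] proves that
$$Ee^{t\,\mathrm{KL}(\hat P\|P)}\le(1-t/n)^{-(m-1)}\qquad(0\le t<n).$$
Take $t=n/2$ and use $H^2\le\mathrm{KL}$. For one class and one set of size $s$, the bound in (4) fails with probability at most $(2p)^{-s}\alpha/K$. The claim follows because $\sum_{s\ge1}\binom ps(2p)^{-s}<1$.

(b) We use selection by robust tests [4]. Given $n$ observations from $P$ and a list of $M$ laws, one can select $\hat P$ from the list so that, with probability at least $1-\alpha'$,
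$$H^2(\hat P,P)\le C\Big[\min_{P'\text{ in the list}}H^2(P',P)+\frac{\log(2M/\alpha')}{n}\Big].$$

Each relevant $P_S^y$ is the marginal, on the first $|S|$ coordinates, of a pairwise model on $2d$ variables with $q$ values. Positive models are dense among these. Their log mass functions lie in a linear space of dimension at most $4d^2q^2$.

Compare each of the $q^{2d}$ masses with each multiple of $1/(nq^{2d})$ in $(0,1]$. This defines $nq^{4d}$ half-spaces in that linear space. They produce at most $(nq^{4d}+1)^{4d^2q^2}$ membership patterns. Two laws with the same pattern are within $1/n$ in $L^1$, and hence in $H^2$.

Choose one law for each pattern that is realized by a probability law, and let the list consist of their marginals. Select $\hat P^{y,S}$ from this list, with $\alpha'=\alpha/(Kp^{2d})$. A union bound over the classes and the at most $p^{2d}$ relevant sets gives (4). ∎
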